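# Uniform priors beyond convex sets: predictive density estimation and mean curvature

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim\mathcal N_p(\mu,v_xI)$ be used to predict $Y\sim\mathcal N_p(\mu,v_yI)$ under Kullback–Leibler loss, where $p\ge2$ and $\mu$ lies in a closed set $C$. For convex $C$, the uniform prior on $C$ is known to improve on the best invariant predictive density at all variances. We ask whether convexity is needed. In the plane it is, provided that $C$ is the closure of a connected open set. For $p\ge3$ it is not: thin solid tori, and thin tubes around compact orbits of codimension at least two, give dominance at all variances. The relevant quantity is the mean curvature of $\partial C$. If $C$ is compact, with a smooth boundary that has no flat point, dominance holds for all small $v_x$ if and only if the mean curvature is positive everywhere. For every compact $C$ with smooth boundary, we also find to first order, as $v_x\to0$ with $v_y/v_x$ fixed, how far the support of the prior must be enlarged, or may be shrunk, for dominance to hold.

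**AMS subject classifications:** Primary 62C15, 62C20, 62F15; secondary 53A07.

**Keywords and phrases:** Predictive density, Kullback–Leibler loss, quadratic loss, restricted parameter space, uniform prior, Hartigan's theorem, mean curvature.

**Contents**

1. Introduction
2. Context and preliminary results
3. Necessary conditions for dominance
4. Dominance results for non-convex parameter spaces
5. The support of the prior: Some additional considerations
6. Conclusion

A. Appendix

References

## 1. Introduction

Let $X\sim\mathcal N_p(\mu,v_xI)$ and $Y\sim\mathcal N_p(\mu,v_yI)$ be independent, with $p\ge2$ and known variances. The common mean belongs to a closed set $C\subset\mathbb R^p$ with non-empty interior. An estimator $\hat p(\cdot|X)$ of the density of $Y$ is judged by its Kullback–Leibler risk

$$\mathcal R_{\rm KL}(\mu,\hat p)=E_\mu\log\frac{p(Y|\mu,v_y)}{\hat p(Y|X)} .$$

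Bayes rules are posterior predictive densities [1]. Lebesgue measure on $\mathbb R^p$ yields $\hat p_U\sim\mathcal N_p(X,(v_x+v_y)I)$, which is best invariant, and minimax when $\mu$ is unrestricted [13]. Lebesgue measure on $C$ yields a rule $\hat p_C$. We study the gain

$$G_C(\mu)=\mathcal R_{\rm KL}(\mu,\hat p_U)-\mathcal R_{\rm KL}(\mu,\hat p_C).$$

Put $v_w=v_xv_y/(v_x+v_y)$, let $Z$ be standard normal in $\mathbb R^p$, and define

$$m_C(x;v)=P(x+\sqrt vZ\in C),\qquad \Psi_C(\mu,v)=E\log m_C(\mu+\sqrt vZ;v).$$

Let $\hat\mu_{C,v}$ be the posterior mean under the uniform prior on $C$ when the sampling variance is $v$. Its gain over the unbiased estimator under quadratic loss, in units of $v$, is

$$D_C(\mu,v)=p-v^{-1}E\|\hat\mu_{C,v}(\mu+\sqrt vZ)-\mu\|^2 .$$

These quantities are linked as follows.

**Lemma 1.1** (George, Liang and Xu [8]; Brown, George and Xu [3]). *For every $\mu$,*

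$$G_C(\mu)=\Psi_C(\mu,v_w)-\Psi_C(\mu,v_x)=\frac12\int_{v_w}^{v_x}D_C(\mu,v)\,\frac{dv}{v}.\tag{1.1}$$

Hartigan [9] proved that $D_C\ge0$ on $C$ when $C$ is convex. Fourdrinier, Marchand, Righi and Strawderman [7, Theorem 3.1] proved that $G_C\ge0$ on such a set, and they gave two proofs. Their second proof uses only that the dilates of $C$ about the true mean are nested. Nesting about every point of $C$ is equivalent to convexity, so that argument goes no further. This raises the question addressed here: *is convexity needed for the conclusion, or only for the proof?*

Define

$$v^*(C)=\sup\{\bar v\ge0:\ G_C\ge0\text{ on }C\text{ whenever }0<v_x\le\bar v\text{ and }v_y>0\}.$$

Convex sets have $v^*(C)=\infty$. The same threshold governs estimation of $\mu$ under quadratic loss (see Section 2), so the question applies equally to Hartigan's theorem.

The dominance results for truncated uniform priors that we know of, including the extensions to other location and scale models in [12], concern convex constraints. Non-convex sets occur in [7, Theorem 4.3] and [14], where the issue is minimaxity of the unrestricted rule. Hartigan [10] treats second-order admissibility of smooth priors on general domains, and Butler and Levit [4] expand Bayes risks on closed manifolds.

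It is classical that the Gaussian smoothing of an indicator function is governed, to first order, by mean curvature; see Evans [5]. Brosse and Dalalyan [2] give two-term expansions of smoothed densities and their logarithms near boundaries and corners. Our Lemma A.1 is an expansion of this kind. To decide dominance, we need the next term as well, and we must control the sign of the risk difference at all interior points, including those where it is exponentially small.

Section 2 collects the tools. Section 3 obtains a necessary curvature condition without any smoothness assumption on $C$. It yields a converse to Hartigan's theorem for closures of connected open sets: in the plane, $v^*(C)>0$ forces convexity, and in any dimension so does dominance under every covariance structure.

Section 4 shows that a compact set with smooth boundary and positive mean curvature has $v^*(C)>0$. In the absence of flat points, this is an exact criterion. The same section constructs connected non-convex sets with $v^*(C)=\infty$ in every dimension $p\ge3$.

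Section 5 shows, for small variances, that dominance on any compact set with smooth boundary is restored by moving the boundary of the prior through a distance of order $\sqrt{v_xv_w}$. It also identifies the sharp constant. The longer estimates are proved in the Appendix.

## 2. Context and preliminary results

We write $\phi$ for the standard normal density in any dimension, $\Phi$ for the univariate distribution function, and $y=(y',y_p)$ for points of $\mathbb R^p$. The letter $c$ denotes positive constants that may change from line to line. Smooth means $C^\infty$.

The functions $\Psi_C$ and $D_C$ are unchanged by rigid motions of $(C,\mu)$ and by the scaling

$$(C,\mu,v)\mapsto(tC,t\mu,t^2v),\qquad t>0.\tag{2.1}$$

Also, $\Psi_C$ increases with $C$. Since $C$ contains a ball, $0\ge\log m_C(x;v)\ge-c(1+\|x\|^2)$ for fixed $C$ and $v$. Hence $\Psi_C$ is finite and continuous in $\mu$.

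For a general prior $\pi$, let $Q(\pi,\mu,v)$ be the quadratic risk of its posterior mean, divided by $v$.

**Lemma 2.1.** *Suppose that $\pi_j\to\pi\neq0$ vaguely, and that $\pi_j\{\|\theta\|\le r\}\le c(1+r)^p$ for all $j$ and $r$. Then $Q(\pi_j,0,1)\to Q(\pi,0,1)$.*

*Proof.* The growth bound gives pointwise convergence of the posterior means $\hat\mu_j(x)$. For large $j$, the $\pi_j$-mass of some fixed ball is bounded below, so the marginal densities satisfy $m_j(x)\ge c^{-1}e^{-\|x\|^2}$. By Jensen's inequality,

$$e^{\|\hat\mu_j(x)-x\|^2/4}\le \frac1{m_j(x)}\int e^{\|\theta-x\|^2/4}\phi(\theta-x)\,d\pi_j(\theta)\le ce^{2\|x\|^2}.$$

Thus $\|\hat\mu_j(x)\|\le c(1+\|x\|)$, and dominated convergence applies. $\square$

In particular, $D_C$ is continuous in $v$. As $v_y$ varies, $v_w$ runs through $(0,v_x)$. It therefore follows from (1.1) that $v^*(C)$ is also the supremum of the $\bar v$ for which $D_C(\mu,v)\ge0$ for all $\mu\in C$ and $v\le\bar v$.

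A *smooth body* is a compact set that is the closure of an open set and is bounded by a smooth hypersurface. It need not be connected. We denote its outer unit normal by $n$ and its surface measure by $dS$. The next formula is obtained by Hartigan's method [9], which combines Stein's identity with the divergence theorem.

**Lemma 2.2.** *Let $C$ be a smooth body, $\mu\in\mathbb R^p$, and $m=m_C(\cdot\,;1)$. Then*

$$D_C(\mu,1)=\int_{\mathbb R^p}\int_{\partial C}\langle y-\mu,n(y)\rangle\,J(x,y)\,dS(y)\,dx,\qquad J(x,y)=\frac{\phi(x-\mu)\phi(x-y)}{m(x)}.\tag{2.2}$$

*Proof.* Draw $X\sim\mathcal N_p(\mu,I)$, and then draw $\theta$ from the posterior. The posterior mean $\hat\mu$ satisfies $\operatorname{div}\hat\mu=\operatorname{tr}\operatorname{Cov}(\theta|X)$. Stein's identity gives $E\langle\hat\mu-\mu,X-\mu\rangle=E\|\theta-\hat\mu\|^2$, and so

$$E\langle\theta-\mu,\theta-X\rangle=E\|\theta-\mu\|^2-E\|\theta-\hat\mu\|^2=E\|\hat\mu-\mu\|^2 .$$

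The divergence theorem for the field $\theta\mapsto(\theta-\mu)\phi(\theta-x)$ gives

$$\int_C\langle\theta-\mu,\theta-x\rangle\phi(\theta-x)\,d\theta=p\,m(x)-\int_{\partial C}\langle y-\mu,n(y)\rangle\phi(x-y)\,dS(y).$$

Divide by $m(x)$ and average over $X$. $\square$

For convex $C$ and $\mu\in C$, the integrand in (2.2) is non-negative. Otherwise it can take both signs, and we need to know when its positive part prevails.

Near a smooth boundary point, we may choose orthonormal coordinates centred at that point in which

$$C=\{y_p\ge f(y')\},\qquad f(0)=0,\quad\nabla f(0)=0.\tag{2.3}$$

The second fundamental form at this point is $A=\nabla^2f(0)$, and the mean curvature is $H=\operatorname{tr}A$. Thus $H=(p-1)/R$ for a ball of radius $R$. The point is *flat* if $A=0$. We use the notation

$$\lambda=\phi/\Phi,\qquad k(d)=E\lambda(d+Z_p),\qquad a=k(0)>0,\qquad b=\tfrac12E\lambda(Z_p)^2>0 .$$

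**Lemma 2.3.** *Suppose that a closed set $C$ has the form (2.3), with $f$ smooth, in the ball of radius $r$ about $\mu$. Then, as $v\to0$,*

$$\Psi_C(\mu,v)=-1-aH\sqrt v+\frac b2\left(\operatorname{tr}A^2-H^2\right)v+O(v^{3/2}).\tag{2.4}$$

*The remainder is controlled by $p$, $r$ and a bound on the first four derivatives of $f$.*

We call a smooth body *$\rho$-regular* if both of the following hold.

- For each $y\in\partial C$, the open balls of radius $\rho$ centred at $y-\rho n(y)$ and $y+\rho n(y)$ lie in $C$ and in its complement, respectively.
- The mean curvature satisfies $|H(y)-H(\tilde y)|\le\rho^{-2}\|y-\tilde y\|$ on $\partial C$.

Every smooth body is $\rho$-regular for some $\rho>0$, and then $|H|\le(p-1)/\rho$. Let $d=d(\mu)$ be the signed distance from $\mu$ to $\partial C$, positive inside $C$. Let $\bar\mu$ be a nearest boundary point.

**Lemma 2.4.** *There are constants $d_0,\rho_0,c_0>0$, depending only on $p$, such that the following holds for every $\rho$-regular $C$ and every $\sigma=\sqrt v\le\rho/\rho_0$.*

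(a) *If $d\ge d_0\sigma$, then $D_C(\mu,v)>0$.*

(b) *If $-\sigma\le d\le d_0\sigma$, then*

$$\left|D_C(\mu,v)-k\Big(\frac d\sigma\Big)\Big(\frac d\sigma+\sigma H(\bar\mu)\Big)\right|\le c_0\Big(\frac{|d|}\rho+\frac{\sigma^2}{\rho^2}\Big).\tag{2.5}$$

Lemmas 2.3 and 2.4 are proved in the Appendix. Below, $k_0>0$ denotes the minimum of $k$ on $[0,d_0]$.

## 3. Necessary conditions for dominance

The results of this section use less than $v^*(C)>0$. It is enough to have dominance along a single variance ratio:

**(E)** There are $\gamma,v_0>0$ such that $G_C\ge0$ on $C$ whenever $v_x\le v_0$ and $v_y=\gamma v_x$.

### 3.1. A curvature condition for arbitrary sets

Let $f$ be smooth, with $f(0)=0$ and $\nabla f(0)=0$. We say that $f$ *supports $C$ from the inside* at $\mu\in\partial C$ if, in some orthonormal coordinates centred at $\mu$, the set $C$ contains $\{y_p\ge f(y')\}$ near the origin.

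**Theorem 3.1.** *Let $C$ be a closed set with non-empty interior that satisfies (E).*

(a) *We have $\Psi_C(\mu,v)\le-1$ for all $\mu\in\partial C$ and $v\le v_0$.*

(b) *If $f$ supports $C$ from the inside at a boundary point, then either $\operatorname{tr}\nabla^2f(0)>0$ or $\nabla^2f(0)=0$.*

*Proof.* (a) Suppose first that $\mu\in\partial C$ lies on the boundary of an open ball $B$ disjoint from $C$. Put $\omega=\gamma/(1+\gamma)$. Repeated use of (E) and (1.1) gives, for $v\le v_0$,

$$\Psi_C(\mu,v)\le\Psi_C(\mu,\omega^jv)\le\Psi_{\mathbb R^p\setminus B}(\mu,\omega^jv).$$

By Lemma 2.3, the last term tends to $-1$ as $j\to\infty$.

Such points $\mu$ are dense in $\partial C$. To see this, take $z\notin C$ close to a given boundary point, and let $\mu$ be a point of $C$ nearest to $z$. The claim now follows from continuity in $\mu$.

(b) Let $C'\subset C$ be the intersection of $\{y_p\ge f(y')\}$ with a small closed ball about $\mu$. By (a), $\Psi_{C'}(\mu,v)\le-1$ for small $v$. Applying (2.4) to $C'$ gives $H\ge0$. If $H=0$, it also gives $\operatorname{tr}A^2\le0$, that is, $A=0$. $\square$

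**Remark 3.1.** The quantity $m_C(X;v)$ is the posterior probability of $C$ under the flat prior. At the boundary of a half-space it is uniformly distributed, which accounts for the value $-1$. Part (a) says that no boundary point of $C$ may be easier to recognize as belonging to $C$, on the logarithmic scale, than the boundary point of a half-space.

### 3.2. A converse to Hartigan's theorem

Suppose that $X$ and $Y$ have covariance matrices $v_x\Sigma$ and $v_y\Sigma$. The problem then reduces to ours with constraint $TC$, where $T$ is any matrix with $T\Sigma T'=I$.

**Theorem 3.2.** *Let $C$ be the closure of a non-empty connected open subset of $\mathbb R^p$.*

(a) *If $p=2$, then $C$ satisfies (E) if and only if it is convex. In particular, $v^*(C)$ is either $0$ or $\infty$.*

(b) *For any $p\ge2$, the set $TC$ satisfies (E) for every non-singular $T$ if and only if $C$ is convex.*

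*Proof.* Sufficiency is Theorem 3.1 of [7]. Suppose that $C$ is not convex. Its interior $\Omega$ is then connected and not convex. We construct a quadric that touches $\partial C$ from the inside. Results of this type are classical (see [11, Section 2.1]), but we include the argument.

Since $\Omega$ is polygonally connected, there are non-collinear points $y_0,y_1,y_2$ with $[y_0,y_1]\cup[y_1,y_2]\subset\Omega$ and $[y_0,y_2]\not\subset\Omega$. Replace $y_2$ by the first point of $[y_1,y_2]$ with the latter property. The triangle $y_0y_1y_2$ then lies in $\Omega$, except for some interior points of the side $[y_0,y_2]$.

Choose affine coordinates $(s,t,w)\in\mathbb R\times\mathbb R\times\mathbb R^{p-2}$ in which the vertices are $(-1,0,0)$, $(0,1,0)$ and $(1,0,0)$. For small $\delta>0$, and then small $r>0$, the box

$$K=\{|s|\le1-\delta,\ |t|\le\delta,\ \|w\|\le r\}$$

has its faces $\{|s|=1-\delta\}$ and $\{t=\delta\}$ in $\Omega$, and contains a point $(s_1,0,0)\notin\Omega$.

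Maximize $g=t+\delta s^2/2-2\delta\|w\|^2/r^2$ over the compact set $K\setminus\Omega$. The maximum is non-negative, whereas $g<0$ on the faces $\{t=-\delta\}$ and $\{\|w\|=r\}$. It is therefore attained at an interior point $\mu$ of $K$. Near $\mu$ we have $\{g>g(\mu)\}\subset\Omega$, and hence $\{g\ge g(\mu)\}\subset C$. In particular, $\mu\in\partial C$.

If $p=2$, this says that $C$ contains, near $\mu$, the non-convex side of a parabola through $\mu$. The curvature is negative in the original Euclidean coordinates, so (E) fails by Theorem 3.1.

For general $p$, translate $\mu$ to the origin, shear to remove the linear terms, and rescale $s$ and $w$. The region becomes $\{t\ge-s^2+\|w\|^2/p\}$, whose mean curvature at the origin is $-4/p$. Thus (E) fails for a linear image of $C$. $\square$

This has a consequence for minimaxity. On a convex cone with non-empty interior, both $\hat p_U$ and $\hat p_C$ are minimax [7, Theorem 4.2 and Corollary 4.2]. The first assertion extends to finite unions of such cones with null overlaps [7, Theorem 4.3]. The second does not.

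**Corollary 3.1.** *Let $C\subset\mathbb R^2$ be a closed sector with angle strictly between $\pi$ and $2\pi$. Then $\hat p_C$ is not minimax for any pair $(v_x,v_y)$.*

*Proof.* The sector is a union of two convex cones with null overlap, so the constant risk of $\hat p_U$ is the minimax risk. If $\hat p_C$ were minimax for one pair of variances, then $G_C\ge0$ on $C$ for that pair. Since $C$ is a cone, (2.1) would give (E), contrary to Theorem 3.2. $\square$

## 4. Dominance results for non-convex parameter spaces

### 4.1. Dominance for small variances

When $p\ge3$, positive mean curvature allows some principal curvatures to be negative. It is nevertheless sufficient for dominance at small variances.

**Theorem 4.1.** *There is a constant $c_p>0$, depending only on $p$, with the following property. If $C$ is $\rho$-regular and $H\ge h>0$ on $\partial C$, then*

$$D_C(\mu,v)>0\qquad\text{for all }\mu\in C\text{ and }\sqrt v\le c_p\,\rho^2h .$$

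*Consequently, $\hat p_C$ has strictly smaller risk than $\hat p_U$ at every point of $C$, for every $v_y$, whenever $\sqrt{v_x}\le c_p\rho^2h$.*

*Proof.* Since $h\le(p-1)/\rho$, we have $\sigma/\rho\le(p-1)c_p$. Lemma 2.4 therefore applies if $c_p$ is small enough. Its part (a) covers $d\ge d_0\sigma$. For $0\le d\le d_0\sigma$, part (b) gives

$$D_C(\mu,v)\ge d\Big(\frac{k_0}\sigma-\frac{c_0}\rho\Big)+\sigma\Big(k_0h-\frac{c_0\sigma}{\rho^2}\Big).$$

Both brackets are positive for small $c_p$. The last assertion follows from (1.1). $\square$

Combining Theorems 3.1 and 4.1 gives the following criterion.

**Corollary 4.1.** *For a smooth body $C$ without flat boundary points, the following are equivalent:*

(i) *$C$ satisfies (E);*

(ii) *$v^*(C)>0$;*

(iii) *$H>0$ everywhere on $\partial C$.*

*If flat points are allowed, (iii) still implies (ii), and (i) implies that $H>0$ at every non-flat point.*

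### 4.2. Dominance for all variances

Let $M\subset\mathbb R^p$ be a compact connected smooth submanifold, without boundary, of dimension $q\ge1$. Consider the constraint that $\mu$ lies within distance $\epsilon$ of $M$:

$$M_\epsilon=\{\mu:\operatorname{dist}(\mu,M)\le\epsilon\}.$$

This set is connected. Since $M$ is not convex, $M_\epsilon$ is not convex for small $\epsilon$. Let $\pi_M$ be the $q$-dimensional volume measure on $M$, and put

$$r(M)=\sup_{\mu\in M,\ v>0}Q(\pi_M,\mu,v).$$

**Theorem 4.2.** *Suppose that $q\le p-2$ and $r(M)<p$. Then, for all sufficiently small $\epsilon$, we have $D_{M_\epsilon}(\mu,v)>0$ for every $\mu\in M_\epsilon$ and every $v>0$. In particular, $v^*(M_\epsilon)=\infty$.*

*Proof.* We first record the geometry of thin tubes; see [6] for the nearest-point projection. For small $\epsilon$, each boundary point has a unique representation $y=\xi+\epsilon u$, where $\xi\in M$ and $u$ is a unit normal to $M$ at $\xi$. The map $y\mapsto(\xi,u)$ is $c/\epsilon$-Lipschitz. The balls of radius $\epsilon$ centred at $\xi$ and $\xi+2\epsilon u$ are interior and exterior tangent balls. If $B_{\xi,u}$ is the shape operator of $M$ in the direction $u$, then

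$$H(y)=\frac{p-q-1}\epsilon-\operatorname{tr}\big[B_{\xi,u}(I-\epsilon B_{\xi,u})^{-1}\big].$$

Thus $H$ is $c/\epsilon$-Lipschitz and $H\ge1/(2\epsilon)$. For small $\epsilon$, the tube is therefore $\epsilon$-regular, and Theorem 4.1 gives

$$D_{M_\epsilon}(\mu,v)>0\qquad\text{for }\mu\in M_\epsilon\text{ and }\sqrt v\le c_p\epsilon/2.\tag{4.1}$$

Suppose now that the theorem fails. Then there are $\epsilon_j\to0$, $\mu_j\in M_{\epsilon_j}$ and $\sigma_j>0$ for which the normalized risk $Q_j=p-D_{M_{\epsilon_j}}(\mu_j,\sigma_j^2)$ is at least $p$. By (4.1), the ratio $\epsilon_j/\sigma_j$ is bounded. After passing to a subsequence, $\mu_j\to\mu\in M$ and one of three cases occurs.

*Case 1: $\sigma_j\to\infty$.* The posterior mean lies in the convex hull of $M_{\epsilon_j}$. Hence $Q_j\le(\operatorname{diam}M_{\epsilon_j})^2/\sigma_j^2\to0$.

*Case 2: $\sigma_j\to\sigma\in(0,\infty)$.* The uniform distribution on $M_{\epsilon_j}$ converges weakly to normalized $\pi_M$. After translating and rescaling, Lemma 2.1 gives $Q_j\to Q(\pi_M,\mu,\sigma^2)\le r(M)<p$.

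*Case 3: $\sigma_j\to0$.* Write $\mu_j=\xi_j+u_j$, with $u_j$ normal to $M$ at $\xi_j$. We may assume that $\epsilon_j/\sigma_j\to\alpha$ and $u_j/\sigma_j\to\nu$, where $\|\nu\|\le\alpha<\infty$. Let $\pi_j$ be the image under $\theta\mapsto(\theta-\mu_j)/\sigma_j$ of $\epsilon_j^{q-p}\sigma_j^{-q}$ times Lebesgue measure on $M_{\epsilon_j}$.

In the coordinates $\theta=\xi+u$, Lebesgue measure on the tube is $(1+O(\epsilon_j))\,d\pi_M(\xi)\,du$. Also, $\pi_M$ gives mass at most $ct^q$ to any ball of radius $t$. Hence the growth condition of Lemma 2.1 holds.

The rescaled manifolds $(M-\xi_j)/\sigma_j$ converge locally in $C^1$ to the tangent space $V$ of $M$ at $\mu$. So $\pi_j$ converges vaguely to a multiple of a product measure. One factor is Lebesgue measure on $V$. The other is the uniform distribution on the ball in $V^\perp$ with centre $-\nu$ and radius $\alpha$, understood as a point mass if $\alpha=0$.

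For a product prior, the risks add. The first factor contributes $q$. The second contributes $0$ if $\alpha=0$. If $\alpha>0$, it contributes strictly less than $p-q$: the origin belongs to the ball, so the integrand in (2.2) is positive almost everywhere. Thus $\lim Q_j<p$.

Each case contradicts $Q_j\ge p$. $\square$

**Corollary 4.2.** *The conclusion of Theorem 4.2 holds in each of the following situations.*

(a) *$M$ is an orbit of a compact group of orthogonal transformations, and $q\le p-2$.*

(b) *$M\subset\mathbb R^N$ is arbitrary, $\mathbb R^N$ is regarded as a coordinate subspace of $\mathbb R^p$, and $p$ is sufficiently large in terms of $M$.*

*In particular, for every $p\ge3$ there are connected non-convex smooth bodies with $v^*(C)=\infty$.*

*Proof.* By Lemma 2.1, $Q(\pi_M,\mu,v)$ is continuous on $M\times(0,\infty)$. The arguments of Cases 3 and 1, applied directly to $\pi_M$, show that it tends to $q$ as $v\to0$ and to $0$ as $v\to\infty$, uniformly on $M$. Hence $r(M)<\infty$. Adding zero coordinates does not change $r(M)$, which proves (b).

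In (a), the prior is invariant and its posterior mean is equivariant. The risk is thus constant on $M$, and equals the Bayes risk. This is strictly less than $pv$, because $X$ is not the Bayes estimator. Together with continuity and the two limits above, this gives $r(M)<p$. For the last assertion, take $M$ to be a circle. $\square$

Part (a) covers matrices close to $SO(n)$ in $\mathbb R^{n\times n}$, and vectors in $\mathbb C^n$ close to the set where all entries have modulus one, in both cases for $n\ge2$. The codimension condition cannot be dropped. The inner boundary of a spherical shell has $H<0$, so a shell has $v^*=0$.

**Example 4.1.** Let $T_R\subset\mathbb R^3$ consist of the points within distance $1$ of a circle of radius $R>1$. Its principal curvatures are $1$ and $\cos\vartheta/(R+\cos\vartheta)$. There are no flat points, and $\min H=(R-2)/(R-1)$. We obtain three regimes:

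$$v^*(T_R)=0\ \text{ for }R\le2,\qquad v^*(T_R)\asymp(R-2)^2\ \text{ as }R\downarrow2,\qquad v^*(T_R)=\infty\ \text{ for large }R .$$

The first follows from Corollary 4.1, and the third from Corollary 4.2 and (2.1). In the second, the lower bound follows from Theorem 4.1, since $\rho$ can be chosen uniformly for $2\le R\le3$.

For the upper bound, take $2<R\le3$ and $\mu$ on the inner equator. There $H\le R-2$ and $\operatorname{tr}A^2-H^2=2/(R-1)\ge1$. By Lemma 2.3, for small $\sigma$,

$$\Psi_{T_R}(\mu,\sigma^2)+1\ge\sigma\big(-a(R-2)+b\sigma/2-c\sigma^2\big).$$

When $R-2$ is small, this is positive at $\sigma=4a(R-2)/b$. Theorem 3.1(a) then gives $v^*(T_R)\le16a^2(R-2)^2/b^2$.

Thus the dependence on $h$ in Theorem 4.1 has the right order. The example also shows that the dichotomy in Theorem 3.2(a) fails in dimension three.

## 5. The support of the prior: Some additional considerations

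When the mean curvature is negative somewhere, $\hat p_C$ fails to dominate. For small variances, the failure is confined to a layer whose width has the order of the variance, which is much smaller than the standard deviation. In this section $v_y/v_x$ is fixed, and

$$\tau=\sqrt{v_xv_w}.$$

**Theorem 5.1.** *Let $C$ be $\rho$-regular and let $\Lambda\ge2(p-1)/\rho$. For sufficiently small $v_x$, we have $G_C(\mu)>0$ whenever $d(\mu)\ge\Lambda v_x$. Moreover, uniformly for $|d(\mu)|\le\Lambda v_x$,*

$$G_C(\mu)=a\left(\sqrt{v_x}-\sqrt{v_w}\right)\Big(\frac{d(\mu)}\tau+H(\bar\mu)\Big)+O(v_x).\tag{5.1}$$

*The required smallness of $v_x$ and the remainder depend only on $p$, $\rho$, $\Lambda$ and $v_y/v_x$.*

*Proof.* Let $d\ge\Lambda v_x$ and $\sigma^2\le v_x$. If $d\ge d_0\sigma$, then $D_C(\mu,\sigma^2)>0$ by Lemma 2.4(a). Otherwise, we have $d/\sigma+\sigma H\ge d/(2\sigma)$ and $\sigma^2/\rho^2\le d/\rho$. So (2.5) gives

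$$D_C(\mu,\sigma^2)\ge d\Big(\frac{k_0}{2\sigma}-\frac{2c_0}\rho\Big)>0$$

for small $v_x$. The first claim follows from (1.1).

If $|d|\le\Lambda v_x$ and $v_w\le\sigma^2\le v_x$, then $d/\sigma=O(\sqrt{v_x})$, and hence $k(d/\sigma)=a+O(\sqrt{v_x})$. By (1.1) and (2.5),

$$G_C(\mu)=a\int_{\sqrt{v_w}}^{\sqrt{v_x}}\Big(\frac d{\sigma^2}+H(\bar\mu)\Big)\,d\sigma+O(v_x),$$

which is (5.1). $\square$

To first order, then, the region of improvement is $\{d>-\tau H\}$. For $\beta\in\mathbb R$, define

$$C^\beta=\{\mu:d(\mu)\ge-\beta\tau\}.$$

This set is obtained by moving $\partial C$ outwards through the signed distance $\beta\tau$.

**Corollary 5.1.** *Let $C$ be any smooth body, and let $h=\min_{\partial C}H$, of either sign. Fix $\beta$ and $v_y/v_x$. For all sufficiently small $v_x$:*

(a) *if $\beta>-h$, then $\hat p_{C^\beta}$ has strictly smaller risk than $\hat p_U$ at every point of $C$;*

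(b) *if $\beta<-h$, then it has strictly larger risk at some point of $\partial C$.*

*Proof.* For small $v_x$, the sets $C^\beta$ are $\rho$-regular with a common $\rho$. Their mean curvature at corresponding points is $H+O(\tau)$. On $C$, the signed distance to $\partial C^\beta$ equals $d+\beta\tau$.

Apply Theorem 5.1 to $C^\beta$, with $\Lambda\ge\max\{|\beta|,2(p-1)/\rho\}$. At points of $C$ in the boundary layer, the second bracket in (5.1) is at least $\beta+h+O(\tau)$. At a point of $\partial C$ where $H=h$, it equals $\beta+h+O(\tau)$. The remainder is negligible, since $\sqrt{v_x}-\sqrt{v_w}$ is a fixed positive multiple of $\sqrt{v_x}$. $\square$

**Example 5.1.** The corollary also adds information for convex constraints. Suppose that $\|\mu\|\le R$, and use the uniform prior on the smaller ball of radius $R-\eta\sqrt{v_xv_w}$. For small $v_x$, the resulting density dominates $\hat p_U$ on the whole parameter space if $\eta<(p-1)/R$. It fails to do so if $\eta>(p-1)/R$.

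## 6. Conclusion

For closures of connected open sets, convexity is exactly what Hartigan's theorem and its predictive version require in the plane. The same is true in every dimension if the covariance structure is arbitrary. For a fixed covariance structure and $p\ge3$, convexity is not required. Mean curvature then decides dominance at small variances for smooth bodies without flat points, and there are non-convex bodies that give dominance at all variances.

Two questions remain. We have not decided the case of smooth bodies in dimension $p\ge3$ that have flat points and positive mean curvature elsewhere. Nor have we characterized the sets with $v^*(C)=\infty$ for $p\ge3$. Example 4.1 shows that positive mean curvature alone is not enough for this.

## Appendix A

We first expand the marginal density near an almost flat boundary, and then prove Lemmas 2.3 and 2.4. Throughout, $m=m_C(\cdot\,;1)$. We use the bound $\lambda(s)\le c(1+|s|)$ without comment.

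**Lemma A.1.** *Let $\varepsilon>0$ be small, in terms of $p$ only, and put $L=\varepsilon^{-1/4}$. Suppose that $C$ coincides with $\{y_p\ge f(y')\}$ in the ball $\|y\|\le5L$, where $|f(y')|\le\varepsilon\|y'\|^2$. Set $f=0$ for $\|y'\|>5L$, and let $F_j(x')=Ef(x'+Z')^j$. Then, for $\|x\|\le L$, with $u=\varepsilon(1+\|x\|)^3$ and $\lambda=\lambda(x_p)$,*

$$m(x)=\Phi(x_p)\,(1+O(u)),\tag{A.1}$$

$$\log m(x)=\log\Phi(x_p)-\lambda F_1-\tfrac12x_p\lambda F_2-\tfrac12\lambda^2F_1^2+O(u^3).\tag{A.2}$$

*The implied constants depend only on $p$.*

*Proof.* We have

$$\big|m(x)-E\Phi(x_p-f(x'+Z'))\big|\le P(\|Z\|>4L)\le ce^{-4L^2},$$

whereas $\Phi(x_p)\ge c^{-1}e^{-L^2}$. Since $|f|\le25L^{-2}$ and $|x_p|\le L$, Taylor's formula gives

$$\Phi(x_p-f)=\Phi(x_p)-\phi(x_p)f-\tfrac12x_p\phi(x_p)f^2+O\big((1+x_p^2)\phi(x_p)|f|^3\big).$$

Also, $E|f(x'+Z')|^j\le c\,\varepsilon^j(1+\|x\|)^{2j}$ for $j\le3$. It follows that

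$$m(x)/\Phi(x_p)=1-\lambda F_1-\tfrac12x_p\lambda F_2+O(u^3).$$

The two middle terms are $O(u)$ and $O(u^2)$, and $u\le8/L$ is small. Both claims follow. $\square$

*Proof of Lemma 2.3.* Put $\sigma=\sqrt v$ and $\mu=0$, and replace $C$ by $C/\sigma$, using (2.1). The boundary is now the graph of $f_\sigma(y')=f(\sigma y')/\sigma$. For small $\sigma$, Lemma A.1 applies with $\varepsilon$ a constant multiple of $\sigma$. After the truncation in that lemma, we have on all of $\mathbb R^{p-1}$

$$f_\sigma(y')=\tfrac\sigma2\langle Ay',y'\rangle+\sigma^2P(y')+O\big(\sigma^3(1+\|y'\|)^{10}\big),$$

where $P$ is a cubic form. For $\|y'\|>5L$, this holds because $\sigma^2\|y'\|^8$ is bounded below.

The rescaled set contains the unit ball centred at $2e_p$, so $|\log m(x)|\le c(1+\|x\|^2)$. The event $\{\|Z\|>L\}$ therefore contributes $O(\sigma^3)$ to $E\log m(Z)$, and likewise to the expectation of each term in (A.2). So we may take expectations in (A.2) over all of $\mathbb R^p$.

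The variables $Z_p$ and $Z'$ are independent, and $E\log\Phi(Z_p)=-1$. From $\lambda'(s)=-s\lambda(s)-\lambda(s)^2$ and Stein's identity, we get $E[Z_p\lambda(Z_p)]=-b$. Hence

$$\Psi_C(\mu,v)=-1-a\,EF_1(Z')+\tfrac b2EF_2(Z')-b\,EF_1(Z')^2+O(\sigma^3).$$

The cubic form has mean zero, and $\operatorname{Var}\langle AZ',Z'\rangle=2\operatorname{tr}A^2$. Up to errors $O(\sigma^3)$, we thus have

$$EF_1=\sigma H,\qquad EF_2=\sigma^2(H^2+2\operatorname{tr}A^2),\qquad EF_1^2=\sigma^2\big(H^2+\tfrac12\operatorname{tr}A^2\big).$$

Substitution gives (2.4). $\square$

*Proof of Lemma 2.4.* The set $C/\sigma$ is $(\rho/\sigma)$-regular. By (2.1), we may therefore take $v=1$ and $\rho\ge\rho_0\ge8$. All constants depend only on $p$. We choose $d_0$ first, and then $\rho_0$.

*Step 1: local geometry.* The two-ball condition implies that $\|n(y)-n(\tilde y)\|\le\|y-\tilde y\|/\rho$ on $\partial C$. Consequently, the representation (2.3) holds within distance $\rho/4$ of each boundary point, with

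$$\|\nabla^2f\|\le\frac2\rho,\qquad\|\nabla f(y')\|\le\frac{2\|y'\|}\rho,\qquad|f(y')|\le\frac{\|y'\|^2}\rho.\tag{A.3}$$

In particular, the area of $\partial C$ in any unit ball is at most $c$. Its area in a ball of radius $r$ is therefore at most $c(1+r)^p$.

*Step 2: a tail bound.* If the unit ball centred at $z$ lies in $C$, then

$$m(x)\ge\phi(x-z)\int_{\|w\|\le1}e^{\langle x-z,w\rangle-\|w\|^2/2}\,dw\ge c^{-1}\phi(x-z).\tag{A.4}$$

Every point $\zeta$ with $d(\zeta)\ge-1$ lies within distance $2$ of such a centre. It follows that $\phi(x-\zeta)/m(x)\le ce^{2\|x-\zeta\|}$.

Apply this to whichever of $\mu$ and $y\in\partial C$ is nearer to $x$. With $t=\max\{\|x-\mu\|,\|x-y\|\}$, we obtain $J(x,y)\le ce^{-t^2/2+2t}$. We also have $\|y-\mu\|\le2t$, and the set $\{t\le r\}$ has $dS\,dx$-measure at most $c(1+r)^{2p}$. Summing over unit shells gives, for $d\ge-1$ and $T\ge0$,

$$\iint_{t\ge T}\|y-\mu\|\,J(x,y)\,dS(y)\,dx\le ce^{-T^2/3}.\tag{A.5}$$

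*Step 3: proof of (a).* Let $d\ge2$. The ball of radius $d$ about $\mu$ is disjoint from the open exterior tangent ball at $y$. Hence $\|y+\rho n(y)-\mu\|\ge\rho+d$, or equivalently

$$\langle y-\mu,n(y)\rangle\ge d-\frac{\|y-\mu\|^2-d^2}{2\rho}.$$

The right-hand side is at least $1$ when $\|y-\mu\|\le d+1$.

Since $m\le1$, we have $\int J(x,y)\,dx\ge(4\pi)^{-p/2}e^{-\|y-\mu\|^2/4}$. The part of $\partial C$ within distance $1/d$ of $\bar\mu$ has area at least $c^{-1}d^{1-p}$. Thus the region $\|y-\mu\|\le d+1$ contributes at least

$$c^{-1}d^{1-p}e^{-d^2/4}\tag{A.6}$$

to (2.2).

Now consider the region $\|y-\mu\|>d+1$. By (A.5), the points with $\|x-\mu\|\ge d$ contribute at most $ce^{-d^2/3}$ in absolute value. If $\|x-\mu\|<d$, then $x$ belongs to a unit ball contained in $C$, so $m(x)\ge c^{-1}$ by (A.4). These points contribute at most

$$c\int_{\|y-\mu\|>d+1}\|y-\mu\|e^{-\|y-\mu\|^2/4}\,dS(y)\le c\,d^{p+1}e^{-(d+1)^2/4}.$$

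Both bounds are negligible relative to (A.6) as $d\to\infty$. This determines $d_0$ and proves (a).

*Step 4: proof of (b).* Use the coordinates (2.3) at $\bar\mu$, so that $\mu=de_p$. Put $\varepsilon=1/\rho$ and $L=\rho^{1/4}$. Take $\rho_0$ so large that Lemma A.1 applies, $5L\le\rho/4$, and $L\ge4d_0$.

Restrict the integral (2.2) to the region where $\|x\|\le L$ and $y=(y',f(y'))$ with $\|y'\|\le L$. Outside this region $t\ge L/4$, so the error is $O(\rho^{-2})$ by (A.5). Inside it,

$$\langle y-\mu,n\rangle\,dS=(d+g(y'))\,dy',\qquad g(y')=\langle y',\nabla f(y')\rangle-f(y'),$$

and $|g(y')|\le3\|y'\|^2/\rho$ by (A.3). Moreover, $\phi(x-y)=\phi(x'-y')\phi(x_p)e^{x_pf-f^2/2}$. Together with (A.1), this gives

$$J(x,y)=\phi(x')\,\phi(x'-y')\,\phi(x_p-d)\,\lambda(x_p)\Big[1+O\Big(\frac{(1+\|x\|+\|y'\|)^3}\rho\Big)\Big].$$

The leading factor has Gaussian tails in $(x,y')$, uniformly for $-1\le d\le d_0$. Its integral over $x\in\mathbb R^p$ is $k(d)$ times the density of $\xi\sim\mathcal N_{p-1}(0,2I)$. Therefore

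$$D_C(\mu,1)=k(d)\Big(d+E\big[g(\xi)\mathbb 1_{\{\|\xi\|\le L\}}\big]\Big)+O\Big(\frac{|d|}\rho+\frac1{\rho^2}\Big).\tag{A.7}$$

It remains to evaluate the expectation. The mean curvature of the graph is $\operatorname{div}\big(\nabla f/\sqrt{1+\|\nabla f\|^2}\big)$. By (A.3) and the Lipschitz condition on $H$,

$$\Delta f(y')=H(\bar\mu)+O(\|y'\|/\rho^2)\qquad\text{for }\|y'\|\le L .$$

Let $\bar f(r)$ be the average of $f$ over the sphere $\|y'\|=r$. The divergence theorem gives

$$\bar f'(r)=\frac{rH(\bar\mu)}{p-1}+O(r^2/\rho^2).$$

Since $\bar f(0)=0$, the average of $g$ over this sphere is

$$r\bar f'(r)-\bar f(r)=\frac{r^2H(\bar\mu)}{2(p-1)}+O(r^3/\rho^2).$$

Finally, $E\|\xi\|^2=2(p-1)$. The expectation in (A.7) is thus $H(\bar\mu)+O(\rho^{-2})$, which proves (2.5). $\square$
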